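\documentclass[twoside]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newenvironment{res}[1]{\par\bigskip\textbf{#1.-}\quad\itshape}{\par\bigskip}
\newcommand{\pf}{\par Proof.-\ }

\begin{document}

\title{\Large\textbf{Fixed-time observation of waves at a quasi-polynomial cost in randomly deformed strictly convex domains}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Omega$ be the image of a bounded connected $C^2$ domain of $\R^n$, $n\ge2$, under an explicit random $C^k$ diffeomorphism close to the identity. We prove that, almost surely, Dirichlet waves of frequency $\Lambda$ are observed in a fixed time at a cost $\exp(C\log^A(2+\Lambda))$ from every open set which sees each boundary point transversally. When $\Omega$ is convex, this means every non-empty open set. The general bound, which is optimal in a disc, is $e^{C\Lambda}$. As a consequence, compactly supported Gevrey data are exactly controllable from such sets, without the geometric control condition.
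\end{abstract}

\section{The wave equation, trapped rays and observation}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set of class $C^2$, and let $u$ solve
\begin{equation}\label{wave}
\left\{
\begin{array}{rl}
\Box u:=\partial_t^2u-\Delta u=0 & \text{in }\Omega\times\R,\\
u=0 & \text{on }\partial\Omega\times\R,\\
(u,\partial_tu)(\cdot,0)=(u_0,u_1). &
\end{array}\right.
\end{equation}
We want to recover the energy of $u$ from $\partial_tu$ on $\omega\times(0,T)$, where $\omega\subset\Omega$ is open and non-empty. A bound which is uniform in the data essentially requires that every ray meet $\omega$ (see \cite{BLR}, \cite{Ra}). Otherwise the cost depends on the frequency
\[
\Lambda=\|(u_0,u_1)\|_{H^2\cap H_0^1\times H_0^1}\big/\|(u_0,u_1)\|_{H_0^1\times L^2}.
\]

Phung \cite{Ph} compares two estimates which survive trapped rays. The first one holds for every $\omega$, every $\beta\in(0,1)$ and $T$ large:
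\begin{equation}\label{expo}
\|(u_0,u_1)\|^2_{H_0^1\times L^2}\le e^{C\Lambda^{1/\beta}}\int_0^T\!\!\int_\omega|\partial_tu|^2dxdt .
\end{equation}
It goes back to Robbiano \cite{Ro} and Lebeau--Robbiano \cite{LR}. Laurent and L\'eautaud \cite{LL} reached $\beta=1$ in smooth domains. This cannot be improved in general, as the whispering gallery modes of a disc show (see also \cite{Le}). The second estimate has a constant weight, but its time of observation is a power of $\Lambda$. It was established in special geometries with flat walls (\cite{LiR}, \cite{BuH}, \cite{Ph1}).

Phung asks whether trapped rays are compatible with a weight other than the exponential one. We keep $T$ fixed, and we show that for convex domains the exponential weight does not survive a small random deformation.

\bigskip

Here is the deformation. Fix an integer $k\ge2$. Let $B$ be the tensor product of $n$ cardinal B-splines of degree $k+1$, and put $B_{i,m}(x)=B(2^ix-m)$ for $i\ge0$, $m\in\Z^n$. Take independent random variables $\xi_{i,m}$, uniform on $[-1,1]^n$, and $\vartheta_{i,m}$, uniform on $[1/2,1]$. Set
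\begin{equation}\label{Phi}
\Phi(x)=x+\eta\sum_{i,m}2^{-i(k+1)}\pi_{i,m}B_{i,m}(x)\,\xi_{i,m},\qquad
\pi_{i,m}=\prod_{l=0}^{i}\vartheta_{l,\lfloor2^{l-i}m\rfloor}.
\end{equation}
Then $\|\Phi-\mathrm{id}\|_{C^k}\le C\eta$. The amplitude $\eta>0$ is any number so small that $|D\Phi-I|\le1/(100n)$ always holds. In particular $\Phi$ is a diffeomorphism.

We say that an open set $\omega\subset\Omega$ \emph{illuminates} $\Omega$ if each $x\in\partial\Omega$ is the end of a segment $[x',x)\subset\Omega$ which starts in $\omega$ and is transversal to $\partial\Omega$ at $x$. A convex domain is illuminated by every non-empty open subset. Any domain is illuminated by a union of finitely many arbitrarily small balls.

Let $(e_j)$ be an orthonormal basis of Dirichlet eigenfunctions, $-\Delta e_j=\lambda_j^2e_j$. For $A>0$ put
\[
\|(u_0,u_1)\|_{A,\pm}^2=\sum_je^{\pm2\log^A(2+\lambda_j)}\left(\lambda_j^2|\langle u_0,e_j\rangle|^2+|\langle u_1,e_j\rangle|^2\right).
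\]

\begin{res}{Theorem 1.1}
There is $A=A(n,k)>1$ with the following property. Let $\Omega_0\subset\R^n$ be any bounded connected $C^2$ domain and let $\Omega=\Phi(\Omega_0)$. Almost surely, for every open set $\omega$ which illuminates $\Omega$, there are $C,T>0$ such that all finite energy solutions of (\ref{wave}) satisfy
\begin{equation}\label{main}
\|(u_0,u_1)\|_{A,-}^2\le C\int_0^T\!\!\int_\omega|\partial_tu|^2dxdt .
\end{equation}
Consequently, for non-zero data in $H^2\cap H_0^1\times H_0^1$,
\begin{equation}\label{main2}
\|(u_0,u_1)\|^2_{H_0^1\times L^2}\le Ce^{C\log^A(2+\Lambda)}\int_0^T\!\!\int_\omega|\partial_tu|^2dxdt .
\end{equation}
\end{res}

Estimate (\ref{main2}) follows from (\ref{main}) because half of the energy lies at frequencies $\lambda_j\le C\Lambda$. Since positive curvature persists under $C^2$ small deformations, we get the following case.

\begin{res}{Theorem 1.2}
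Let $\Omega_0$ be convex with positive principal curvatures, and let $\eta$ be small enough. Then $\Omega$ is convex and, almost surely, (\ref{main}) and (\ref{main2}) hold for every non-empty open set $\omega\subset\Omega$, with $C$ and $T$ depending on $(\Omega,\omega)$.
\end{res}

In Theorem 1.2, the rays which glide along the boundary never meet a given $\omega\Subset\Omega$. Nevertheless (\ref{expo}) holds for every $\beta>0$, with a single time $T$. One may take for $\Omega_0$ a ball, so the words ``almost surely'' cannot be removed.

The same law of $\Phi$ works for every $\Omega_0$. This is the point of view of prevalence \cite{HSY}, with composition in place of translation. Qualitative properties of generic domains and metrics go back to \cite{Mi} and \cite{U}; see \cite{CG} for quantitative results on the Weyl law.

\bigskip

The proof does not follow the reflected rays. Suppose that, with a probability which is not very small, some wave is almost invisible from $\omega$. We resample one tiny bump of the boundary. The invisible wave of the new domain is, in the old domain, an invisible wave with a point source. By dispersion, a space of waves reaches many more points of the boundary than its dimension, so this operation increases the dimension. A concentration argument, combined with a dilation, spreads the gain over all nearby frequencies. After $O(\log\log\Lambda)$ steps there are more invisible waves than initial states. The steps use up only a bounded amount of time.

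\section{Applications to control}

In this section $(\Omega,\omega,T)$ satisfies (\ref{main}).

\subsection{The exact controllability}

\begin{res}{Theorem 2.1}
For any two states with finite norm $\|\cdot\|_{A,+}$, there is $f\in L^2(\omega\times(0,T))$ such that the solution of $\Box v=1_\omega f$, $v|_{\partial\Omega}=0$, goes from the first state at time $0$ to the second one at time $T$. This applies to all Gevrey data, of any order, with compact support in $\Omega$.
\end{res}

\pf The control $f$ must be such that, for every solution $u$ of (\ref{wave}), $\int_0^T\!\int_\omega f\,\partial_t\bar u$ equals the variation between $0$ and $T$ of the energy scalar product of $v$ and $u$. By (\ref{main}), the prescribed variation is a continuous functional of $\partial_tu\in L^2(\omega\times(0,T))$. The Riesz theorem provides $f$, as in \cite{Li}. Compactly supported Gevrey data of order $s$ have coefficients $O(\exp(-c\lambda_j^{1/s}))$. \hfill$\square$

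\subsection{The iterative time reversal}

Following \cite{Ph}, let $w^{(j)}$, $j\ge0$, be Dirichlet solutions of $\Box w+1_\omega\partial_tw=0$ on $(0,T)$, the initial state of $w^{(j+1)}$ being $(-w^{(j)},\partial_tw^{(j)})(\cdot,T)$. Let $E_j$ be the initial energy of $w^{(j)}$. It measures the error of the approximate control of \cite[Theorem 2.2]{Ph}, where it is bounded by a negative power of $\log j$ under the same hypothesis as below.

\begin{res}{Theorem 2.2}
Suppose that the squared $H^2\times H^1_0$ norms of the initial states of the $w^{(j)}$ are bounded by $M$. Then $E_m\le CM\exp(-c(\log m)^{1/A})$ for $m\ge1$.
\end{res}

\pf Compare $w^{(j)}$ with the free wave having the same data. Duhamel's formula and (\ref{main2}) give $E_j\le C\exp(C\log^A(2+M/E_j))(E_j-E_{j+1})$. Since $E_j$ is non-increasing, summing over $j<m$ gives $mE_m\le CM\exp(C\log^A(2+M/E_m))$. \hfill$\square$

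\section{Proof of Theorem 1.1}

Four deterministic results, Lemmas A to D, are proved in the Appendix. Throughout, $D_t=-i\partial_t$, and $\phi\ge0$ is a Gevrey function of order $2$, supported in $[-1,1]$, with $\int\phi=1$.

\subsection{Reduction to a window of frequencies}

\begin{res}{Proposition 3.1}
There is $A_1=A_1(n,k)>2$ such that, almost surely, for each illuminating $\omega$ there are $T,\lambda_0$ with the following property. If $\lambda\ge\lambda_0$ is an integer and $U=\sum c_je^{i\lambda_jt}e_j$, where the sum is over $|\lambda_j-\lambda|\le(\log\lambda)^{3A_1}$, then
\begin{equation}\label{window}
\|c\|_{\ell^2}\le e^{(\log\lambda)^{A_1}}\|U\|_{L^2(\omega\times(-2T,2T))}.
\end{equation}
\end{res}

Let us deduce (\ref{main}) with $A=A_1+1$. Write $U=\partial_tu=\sum c_\mu e^{i\mu t}e_\mu$, where $\mu$ runs over the $\pm\lambda_j$. Put $\|c\|_*^2=\sum e^{-2\log^A(2+|\mu|)}|c_\mu|^2$ and $\mathcal O=\|U\|_{L^2(\omega\times(-3T,3T))}$. We convolve $U$ with $e^{i\lambda t}\phi(t)$ and use $|\hat\phi(\sigma)|\le Ce^{-c|\sigma|^{1/2}}$ outside the window. Then (\ref{window}) gives
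\[
\|\hat\phi(\mu-\lambda)c_\mu\|_{\ell^2}\le Ce^{(\log\lambda)^{A_1}}\mathcal O+C\lambda^{-2}\|c\|_* .
\]
Negative frequencies are treated by conjugation. Summing with the weights, we obtain $\|c\|_*\le C\mathcal O+C\|1_{|\mu|\le\lambda_1}c\|_{\ell^2}$ for some $\lambda_1$.

If the last term could not be removed, weak compactness would give $c\neq0$ with $\|c\|_*<\infty$ such that the convolutions of $U$ with $\phi(t/\epsilon)/\epsilon$, $\epsilon<1$, vanish on $\omega\times(-2T,2T)$. These are finite energy solutions. After increasing $T$, they vanish identically by Holmgren's theorem. Hence $c=0$, a contradiction. This proves (\ref{main}), with $6T$ in place of $T$.

\bigskip

We turn to Proposition 3.1. Illumination is an open condition. By compactness and countability, we may fix open sets $\omega_*\Subset\omega$ and restrict $\Phi$ to a small $C^2$ ball, such that on the doubled ball $\omega\Subset\Omega$ and $\omega_*$ illuminates $\Omega$ with uniform constants. By the Borel--Cantelli lemma, it suffices to find $T$ such that, for large $\lambda$, (\ref{window}) fails with probability at most $\lambda^{-2}$. We assume the contrary.

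Choose $i_0$ with $2^{i_0}\simeq\lambda^{1/(4(n+k+2))}$. Fix values of the variables of levels $i<i_0$ for which the conditional probability of failure is at least $\lambda^{-2}$. \emph{From now on, probabilities refer to the remaining variables.} These variables move $\Phi$ by $o(1)$ in $C^2$, so the geometric assumptions always hold. The events below are projections of Borel sets, hence measurable for the completed law.

The constants $C,c$ depend only on the geometry just fixed and on the law (\ref{Phi}). \emph{They do not depend on $T$}, nor on the parameters introduced below. We take $\lambda$ large in terms of $T$, so that factors depending on $T$ can be absorbed in $\lambda^C$. We write
\[
N=\lambda^{n-1},\qquad \delta(x)=\dist(x,\partial\Omega),\qquad L=2\operatorname{diam}\Omega_0+2 .
\]

\subsection{Hidden waves with point sources}

A \emph{frame} consists of the following deterministic data:
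\begin{itemize}
\item a degree $d$, at most a fixed power of $\log\lambda$; we put $W=d/T$;
\item a set $\cA\subset\partial\Omega_0$ of \emph{sites} at mutual distances at least $R/\lambda$, with radii $\rho_y\in[e^{-d},\lambda^{-2}]$, where $R$ is the constant of Lemma A;
\item an interval $I=(-T',T')$ with $T/2\le T'\le T$; we put $I^+=I+[-L,L]$;
\item an open set $\omega'$ with $\omega_*\subset\omega'\subset\omega$.
\end{itemize}
A \emph{wave} is a function $w=e^{i\lambda t}\sum_{l\le d}w_l(x)t^l$, with $w_l\in H^1(\Omega)\cap C(\overline\Omega)$ and $\Delta w_l\in L^\infty$, whose boundary value is $\sum_{y\in\cA}f_y$, where $f_y$ is supported in $\Phi(\partial\Omega_0\cap B(y,\rho_y))$. We set
\begin{gather*}
|w|_t=\|w(\cdot,t)\|_{L^2(\{\delta>1/\lambda\})},\\
\err(w)=\sup_{\Omega\times I^+}|\Box w|+\|w\|_{L^2(\omega'\times I^+)}+\sum_{y\in\cA}\rho_y^{n-1/2}\sup_{\partial\Omega\times I}|f_y| .
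\end{gather*}
The last term bounds the error made by replacing each $f_y$ with a point mass. A linear space of waves is \emph{$\varepsilon$-hidden} if $\err(w)\le\varepsilon|w|_0$ for all its elements. Its \emph{density} is its dimension divided by $NW$.

We use the classical inequalities for polynomials. If $g=e^{i\lambda t}p(t)$, where $p$ has degree at most $d$ and values in a Hilbert space, and if $J\subset I^+$ is an interval of length at least $c$, then
\begin{equation}\label{markov}
\begin{gathered}
\|(D_t-\lambda)g\|_{L^2(J)}\le Cd^2\|g\|_{L^2(J)},\qquad
\sup_{\dist(t,J)\le\lambda^{-1/5}}\|g\|\le Cd\|g\|_{L^2(J)},\\
\sup_{|t|\le3T}\|g\|\le(CT/|J|)^d\sup_J\|g\| .
\end{gathered}
\end{equation}
Thus $D_t$ acts as a matrix of norm at most $2\lambda$, and the usual local elliptic estimates apply to waves.

The next lemma is the only place where illumination is used.

\begin{res}{Lemma A}
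Let $R$ be a large enough constant. Let $\Omega'$ be $\Omega$ with the balls $B(\Phi(y),1/(2\lambda))$, $y\in\cA$, removed. For every wave, all $t,t'\in I$ and every unit interval $J\subset I$ containing $t$,
\begin{gather}
|w|_{t'}\le Ce^{C|t-t'|}|w|_t+\lambda^C\err(w),\label{A1}\\
\lambda\int_J\!\int_{\Omega'}\frac{|w|^2}{(1+\lambda\delta)^4}+N\sum_{y\in\cA}\int_J\Big|\int_{\partial\Omega}f_y\Big|^2\le C|w|_t^2+\lambda^C\err(w)^2.\label{A2}
\end{gather}
\end{res}

Sections 3.3 to 3.6 describe one step of an induction, which starts from an $\varepsilon$-hidden space. The step has parameters $a\in(0,1]$, $b$, $\ell$, $D$. They satisfy
\begin{equation}\label{param}
8a\le b\le \frac W{\log\lambda},\quad R\le\ell\le cD,\quad T\ge100\,T_*,\quad \lambda^{\log\lambda}e^{D^2}\le\Theta^{1/2},\quad\varepsilon\le\Theta^{-10}.
\end{equation}
Here $T_*=C_0/a^2$ with $C_0$ a large constant, and $\Theta=\exp((\log\lambda)^{A_0})$ with $A_0=A_0(n)$ chosen in Section 3.7. Within the step, \emph{hidden} means $\lambda^C\varepsilon$-hidden. The error terms of Lemma A are then negligible, and we omit them.

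\subsection{Localization in time and frequency}

We shall choose a centre $s\in a^{-1}\Z$, $|s|\le3/a^2$. In the weighted norms below, time is measured from $s$. For an integer $|r|\le C/a$ and for $0\le\beta\le2$, put
\[
\|w\|_\beta^2=\int_{|t|\le4T_*}e^{-2a^2t^2+2\beta|at-r|}|w|_t^2\,dt .
\]
We use the same notation for scalar functions of time. By (\ref{A1}), we can fix $C_0\ge L$ so that, for hidden waves, these norms change at most by a factor $2$ when $4T_*$ is replaced by any number in $[T_*,T/3]$.

Let $z=2ar+i\sigma$, $\sigma\in\R$. A hidden space is \emph{concentrated at $(r,\sigma)$} if its elements satisfy
\begin{equation}\label{conc}
Q_\sigma(w):=\|w\|_1^2+b^{-2}\|(\partial_t-z)w\|_1^2\le C\|w\|_0^2 .
\end{equation}
We introduce the filter
\[
S_{z,b}w(t)=b\int\phi(b\tau)e^{z\tau}w(t-\tau)\,d\tau .
\]
It maps waves to waves. It multiplies $\err$ by a bounded factor, provided that $I$ is shortened by $1/b$ at each end. With $t'=t-\tau$ we have
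\begin{equation}\label{conj}
e^{-a^2t^2}e^{2ar\tau}=e^{-a^2t'^2}\exp\big(-2a\tau(at'-r)-a^2\tau^2\big).
\end{equation}
For $|\tau|\le1/b$, the last factor lies between $ce^{-|at'-r|/4}$ and $e^{|at'-r|/4}$.

\begin{res}{Proposition 3.2}
Suppose that there is an $\varepsilon$-hidden space of density at least $F$. Then there are a centre $s$ and hidden spaces of dimensions $m_r$, $|r|\le C/a$, concentrated at points $(r,\sigma_r)$ with $\sigma_r\in b\Z$ and $|\sigma_r-\lambda|\le CW$, such that
\[
\sum_rm_r\ge c\,bFN .
\]
\end{res}

\pf Step 1.- Let $m$ be the dimension of the space. Consider on it the forms
\[
G_s(w)=\int_{|t|\le T/4}e^{-2a^2(t-s)^2}|w|_t^2dt .
\]
By (\ref{A1}), the increments of $\log\det G_s$ between consecutive centres are $O(m/a)$. There are at least $1/a$ second differences, so one of them is at most $Cm$. We take the corresponding $s$ as the origin of time, and write $G_0,G_\pm$ for $G_s,G_{s\pm1/a}$. Thus
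\[
(\det G_0)^2\ge e^{-Cm}\det G_+\det G_- .
\]

Take a basis $(w_i)$ which is orthogonal for both $G_\pm$, with $G_\pm(w_i)=e^{\pm4r_i}$. By (\ref{A1}), $|r_i|\le C/a$. Group the $w_i$ in blocks according to $r=\lfloor r_i\rfloor$. On the block $r$, the matrix of $e^{-4r}G_++e^{4r}G_-$ is bounded. This form dominates $c\|w\|_2^2$ and $cG_0$.

By Fischer's inequality, the product of all the eigenvalues of the diagonal blocks of $G_0$ is at least $\det G_0\ge e^{-Cm}$. These eigenvalues are bounded, so half of them exceed some $c>0$. We obtain subspaces $V_r$ with $\sum\dim V_r\ge m/2$ and $\|w\|_2\le C\|w\|_0$ on $V_r$.

Step 2.- Let $w\in V_r$. Plancherel's formula in $\sigma$ and (\ref{conj}) give
\[
\int\|S_{z,b}w\|_0^2d\sigma\ge cb\|w\|_0^2,\qquad\int Q_\sigma(S_{z,b}w)d\sigma\le Cb\|w\|_0^2 .
\]
Moreover $\|S_{z,b}w\|_0\le C\|w\|_0$.

Take $l=\lceil T\rceil$. Bernstein's inequality inside $(-T/2,T/2)$ and (\ref{A1}) give $|(D_t-\lambda)^{i}w|_t\le e^{CT}(CW)^i\|w\|_0$ for $i\le l$ and $|t|\le T/4$. Integrating by parts in the filter, and using $b=o(W)$, we get
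\[
\int|\sigma-\lambda|^{2l}\|S_{z,b}w\|_0^2d\sigma\le b(CW)^{2l}\|w\|_0^2 .
\]
Hence, for a large constant $C_1$,
\[
\int_{|\sigma-\lambda|\le C_1W}\Big(\|S_{z,b}w\|_0^2-C_1^{-1}Q_\sigma(S_{z,b}w)\Big)d\sigma\ge cb\|w\|_0^2 .
\]
For some $\sigma$, the form under the integral has trace at least $c(b/W)\dim V_r$ with respect to $\|\cdot\|_0$. Its eigenvalues are bounded above. So at least $c(b/W)\dim V_r$ of them exceed $cb/W$, with a smaller $c$. The image under $S_{z,b}$ of the corresponding subspace is hidden and concentrated at $(r,\sigma)$. Finally we round $\sigma$ to $b\Z$. \hfill$\square$

\subsection{Moving the frequency}

The factors $\pi_{i,m}$ were put in (\ref{Phi}) for the sake of the next result.

\begin{res}{Proposition 3.3}
There is $c_1>0$ with the following property. Fix $s,r,m$ and $\sigma\in b\Z$ with $|\sigma-\lambda|\le CW$. Suppose that, with probability at least $e^{-\log^2\lambda}$, there is a hidden space of dimension $m$ concentrated at $(r,\sigma)$. Then, with probability at least $1-\lambda^{-1/3}$, for every $\sigma'\in b\Z$ with $|\sigma'-\sigma|\le W$, there is a hidden space of dimension at least $m-\lambda^{-c_1}N$ concentrated at $(r,\sigma')$. In the conclusion, the degree is $Cd$, and $I$ and $\omega'$ are shrunk by $\lambda^{-1/2}$.
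\end{res}

\pf Step 1: changing a few patches.- Put the variables of index $(i,m')$, $i\ge i_0$, in the group $\lfloor2^{i_0-i}m'\rfloor$. The groups are independent, and each one affects $\Phi$ only in a ball of radius $C2^{-i_0}$. Only $M\simeq2^{i_0(n-1)}$ of them matter near $\partial\Omega_0$.

Let $\cE$ be the event of the hypothesis. Let $\cE^+$ be the set of configurations which differ from an element of $\cE$ in at most $h=2M^{1/2}\log\lambda$ of these groups. The concentration inequality for product measures \cite[Section 2.1]{Ta} states that
\[
1-\mathbb P(\cE^+)\le e^{-h^2/M}/\mathbb P(\cE)\le e^{-\log^2\lambda}.
\]

Take a configuration in $\cE^+$ and a nearby one in $\cE$. The two domains coincide outside a union $\mathcal B$ of $h$ balls of radius $C2^{-i_0}$, which is far from $\omega$. Let $\chi$ be a cutoff at scale $1/\lambda$, equal to $0$ on $\mathcal B$, equal to $1$ at distance $C/\lambda$ from $\mathcal B$, and constant within $4/\lambda$ of each site. Cover $\operatorname{supp}\nabla\chi$ and $\{R\le\lambda\delta\le2R\}\cap\operatorname{supp}(1-\chi)$ by $CNh/M$ balls of radius $1/\lambda$ centred in these sets.

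On the given space, impose the conditions of Lemma C in all these balls. This costs at most $\lambda^{-c_1}N$ dimensions. For the remaining $w$, Lemmas A and C and (\ref{markov}) show that $w$ and $\nabla w$ are $O(\lambda^C\varepsilon|w|_0)$ in the balls, for $t\in I^+$. So $\chi w$ and $(1-\chi)w$ are waves whose errors are $O(\lambda^C\varepsilon|w|_0)$. By Lemma D, $|(1-\chi)w|_0\le\lambda^{-10}|w|_0$. The function $\chi w$ is also a wave in the other domain. Thus, on $\cE^+$, there is a hidden space of dimension at least $m-\lambda^{-c_1}N$ concentrated at $(r,\sigma)$.

Step 2: dilation.- Let $\epsilon=(\sigma'-\sigma)/\lambda$. B-splines reproduce linear functions, and their spans are nested. So the identity map plus the terms of level $i<i_0$ in (\ref{Phi}) equals $\sum c_{m'}B_{i_0,m'}$, with coefficients which are bounded near $\Omega_0$. Therefore, near $\partial\Omega_0$, the map $(1+\epsilon)\Phi$ is again of the form (\ref{Phi}). Only the variables of level $i_0$ change:
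\[
\vartheta'_{i_0,m'}=(1+\epsilon)\vartheta_{i_0,m'},\qquad
\xi'_{i_0,m'}=\xi_{i_0,m'}+\frac{\epsilon\,2^{i_0(k+1)}c_{m'}}{\eta(1+\epsilon)\pi_{i_0,m'}} .
\]
This changes the law by at most $CM|\epsilon|2^{i_0(k+2)}\le\lambda^{-1/2}$ in total variation. Hence, with probability at least $1-\lambda^{-1/3}$, all the dilated configurations belong to $\cE^+$.

Let $w$ be a wave of Step 1 in $(1+\epsilon)\Omega$. The function $w((1+\epsilon)x,(1+\epsilon)t)$ lives on $\Omega$. It has the form of a wave, except for a factor $e^{i(\sigma'-\sigma)t}$. We replace this factor by its Taylor polynomial of degree $C_2d$. Since $|\sigma'-\sigma|\le d/T$, the error and its first two derivatives are $O(e^{-C_2d})$ on $|t|\le2T$, when $C_2$ is large. On the other hand, $\sup_{\Omega\times I^+}|w|\le e^{Cd}|w|_0$, by (\ref{markov}), Lemma A, local elliptic estimates and $\rho_y\ge e^{-d}$. We shall always have $\varepsilon\ge e^{-d}$, so the resulting space is hidden.

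By (\ref{A2}) and (\ref{markov}), the dilation changes the norms in (\ref{conc}) by $o(1)\|w\|_0$, once $\sigma$ is replaced by $\sigma'$. \hfill$\square$

\subsection{A hidden space has many boundary traces}

For $y\in\partial\Omega_0$ at distance at least $R/\lambda$ from $\cA$, let $\mathfrak d(y)$ be the largest dimension of an $\varepsilon^{1/2}$-hidden space on which
\begin{equation}\label{trace}
\|\partial_\nu w(\Phi(y),\cdot)\|_{L^2(I)}\ge\Theta^{-1}|w|_0 .
\end{equation}
Here $I$ is the interval which remains at the end of the step. Clearly $\mathfrak d(y)\le d+1$.

Assume that the sites are $100\ell/\lambda$ apart. Choose a maximal set of points $q\in\partial\Omega_0$ which are at distance at least $4\ell/\lambda$ from each other and from $\cA$. Let $\Gamma_q=\partial\Omega_0\cap B(q,\ell/\lambda)$.

\begin{res}{Proposition 3.4}
Fix $\Phi$ and a centre $s$. For some pairs $(r,\sigma)$ with $\sigma\in b\Z$ and $|\sigma-\lambda|\le CW$, suppose given hidden spaces of dimensions $m_{r,\sigma}$ concentrated at $(r,\sigma)$. Then, after shortening $I$ by $1/b$,
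\begin{equation}\label{many}
\sum_q\frac1{|\Gamma_q|}\int_{\Gamma_q}\mathfrak d(y)\,dy\ \ge\ D^{-C}N\sum_{r,\sigma}\Big(\frac{a\,m_{r,\sigma}}{bN}-\frac{e^{-D}}a\Big)_+^{1-1/n}.
\end{equation}
\end{res}

\pf Step 1: time profiles.- Apply $S=S_{z,C_3b}$ to the space of index $(r,\sigma)$, and call the image $\cW_{r,\sigma}$. If $C_3$ is large, (\ref{conc}) and (\ref{conj}) give $\|Sw^0-w^0\|_0\le\frac12\|w^0\|_0$. So the dimension is preserved, and $w=Sw^0$ satisfies $\|w^0\|_1\le C\|w\|_0$.

Let $\varpi(t)=e^{-a^2t^2}\chi_0(t/T_*)$, where $\chi_0$ is a Gevrey cutoff of order $2$, equal to $1$ on $[-2,2]$ and supported in $(-3,3)$. By (\ref{conj}) and Cauchy's estimates for its last factor, every scalar function $g$ satisfies
\begin{equation}\label{gev}
\big\|e^{|at-r|/2}(D_t-\sigma)^l(\varpi Sg)\big\|_{L^2}\le C(Cb(l+1)^2)^l\|g\|_1,\qquad l\ge0 .
\end{equation}
In $L^2(\{|at-r|\le8D^2\})\subset L^2(\R)$, let $\Pi=\Pi_{r,\sigma}$ be the projection on the elements of the Fourier basis whose frequency is within $bD^5$ of $\sigma$. Cutting off in time and optimizing $l$ in (\ref{gev}), we find
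\begin{equation}\label{Pi}
\|(1-\Pi)\varpi Sg\|_{L^2}\le e^{-D^2}\|g\|_1,\quad\operatorname{rank}\Pi\le CD^7\frac ba,\quad\sum_{r,\sigma}\Pi_{r,\sigma}\le CD^7 .
\end{equation}

Step 2: active patches.- Equip $\bigoplus\cW_{r,\sigma}$ with the Hilbert sum of the norms $\|\cdot\|_0$. For $y\in\Gamma_q$, consider the map from this sum to $L^2(\R)$ given by $(w_{r,\sigma})\mapsto\varpi\sum\partial_\nu w_{r,\sigma}(\Phi(y),\cdot)$. Let $P_y$ be the projection on its left singular vectors with singular value at least $\Theta^{-1/2}$.

By Lemma A and elliptic regularity, the trace of a wave at $\Phi(y)$ is bounded by $\lambda^C(|w|_0+\err(w))$. So the corresponding right singular vectors give an $\varepsilon^{1/2}$-hidden space which satisfies (\ref{trace}). Hence $\operatorname{rank}P_y\le\mathfrak d(y)$.

Call $q$ \emph{active} for $(r,\sigma)$ if $\|P_y\Pi_{r,\sigma}\|>1/2$ on more than half of $\Gamma_q$. Let $N\kappa_{r,\sigma}$ be the number of such $q$. By (\ref{Pi}), $\sum\|P_y\Pi_{r,\sigma}\|^2\le CD^7\mathfrak d(y)$. The left side of (\ref{many}) is therefore at least $cD^{-7}N\sum\kappa_{r,\sigma}$. Dropping the indices, it remains to prove that
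\begin{equation}\label{disp}
m\le D^CN\Big(\frac ba\,\kappa^{n/(n-1)}+\frac b{a^2}\,e^{-cD^2}\Big).
\end{equation}

Step 3: inactive patches.- We use the sets $O_q,O_q'$ of Lemma B at the point $\Phi(q)$, and the operator $\cC$ of Lemma D. The $O_q'$ cover the layer $\mathcal L=\{\ell\le\lambda\delta\le2\ell\}$, in which $\cC w$ is supported.

Let $w=Sw^0\in\cW_{r,\sigma}$ with $\|w\|_0=1$, and put
\[
n_q^2=\lambda^{-2n}+\lambda\int_{O_q}\|w^0(x,\cdot)\|_1^2\,dx .
\]
By (\ref{A2}), $\sum n_q^2\le\ell^C$. If $\|P_y\Pi\|\le1/2$, the function $g=\varpi\partial_\nu w(\Phi(y),\cdot)$ satisfies
\[
\|g\|\le2\|(1-P_y)g\|+2\|(1-\Pi)g\|\le\ell^Ce^{-D^2}\lambda^{(n+1)/2}n_q .
\]
Here we used (\ref{param}), (\ref{Pi}) and the local gradient estimate for $w^0$. For an inactive $q$, Lemma B then gives
\[
\|\varpi\,\cC w\|_{L^2(O_q'\times\{|t|\le2T_*\})}\le e^{C\ell-\gamma D^2}n_q .
\]

Define $X:\cW_{r,\sigma}\to L^2(\mathcal L\times\R)$ by $Xw=\varpi\,\cC w$. Let $Z$ be the part of $\mathcal L$ covered by the active $O_q'$, and let $P=1_Z\Pi$. The last estimate, (\ref{A2}), (\ref{gev}) and (\ref{Pi}) give the operator bounds
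\begin{equation}\label{X}
\|1_{|t|\le2T_*}(1-P)X\|\le e^{-cD^2},\qquad\|(1+|D_t-\sigma|/b)X\|\le\ell^C .
\end{equation}

Step 4: dispersion.- Multiply the inequality of Lemma D at time $t_0$ by $e^{-2a^2t_0^2}$, and integrate over $|t_0|\le T_*$. We get $\|w\|_0^2\le C\operatorname{Re}\langle\cK Xw,Xw\rangle$. The operator $\cK$ involves only times $|t|,|t'|\le2T_*$. Since $t\le t_0\le t'$ and $a^2T_*=C_0$, its kernel is bounded by $C|t-t'|\,|K(x-x',t'-t)|$.

For fixed $x,x'$, Schur's test bounds the resulting operator in time by
\[
C\lambda N^{1/2}(|x-x'|+1/\lambda)^{(3-n)/2}.
\]
The layer has thickness $\ell/\lambda$, and $Z$ lies over a part of $\partial\Omega$ of measure at most $\ell^C\kappa$. Hence
\[
\lambda^2\iint_{Z\times Z}(|x-x'|+1/\lambda)^{3-n}dxdx'\le\ell^C\kappa^{n/(n-1)} .
\]
The same integral over $\mathcal L\times\mathcal L$ is at most $\ell^C$. In Hilbert--Schmidt norms, this gives
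\[
\|P\cK P\|_{HS}^2\le D^CN\frac ba\,\kappa^{n/(n-1)},\qquad\|\cK X\|_{HS}^2+\|P\cK\|_{HS}^2\le D^CN\frac b{a^2}.
\]
For $\cK X$ we used (\ref{X}) and $\|1_{|t|\le2T_*}(1+|D_t-\sigma|/b)^{-1}\|_{HS}^2\le CbT_*$.

Now sum over an orthonormal basis of $\cW_{r,\sigma}$, and write $\cK=P\cK P+(1-P)\cK+P\cK(1-P)$. By (\ref{X}),
\[
m\le C|\operatorname{Tr}X^*\cK X|\le\ell^Cm^{1/2}\Big(\|P\cK P\|_{HS}+e^{-cD^2}\big(\|\cK X\|_{HS}+\|P\cK\|_{HS}\big)\Big).
\]
This is (\ref{disp}). \hfill$\square$

\bigskip

If we take $Z=\mathcal L$, then Lemma B and the assumption on the sites are not needed. With $a=1$, $b=8$ and constant $\ell,D$, Step 4 shows that a concentrated space has dimension at most $CN$. By Proposition 3.2, we conclude:
\begin{equation}\label{upper}
\text{\emph{the density of a $\Theta^{-10}$-hidden space is at most $C_*$,}}
\end{equation}
where $C_*$ is independent of $T$ and of the frame.

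\subsection{Creating new sources}

\begin{res}{Proposition 3.5}
There is $K_0=K_0(n,k)$ with the following property. Let $\varepsilon'\le\Theta^{-10}$, $\rho=\varepsilon'^4$ and $\varepsilon=\varepsilon'^{K_0}$. Fix points $y_q\in\Gamma_q$, and add them to $\cA$ with radius $\rho$. Outside an event of probability at most $\lambda^C\rho$, the new frame has an $\varepsilon'$-hidden space of dimension $\sum_q\mathfrak d(y_q)$, where $\mathfrak d$ refers to the old frame.
\end{res}

\pf For $y=y_q$, choose a spline $B_y=B_{i,m}$ supported in $B(y,\rho)$, with $2^{-i}\ge c\rho$ and $B_y(y)\ge c$. Choose a signed coordinate vector $e$ such that $e\cdot\nu\ge c$ near $\Phi(y)$, for all $\Phi$. We vary the single variable $\xi=e\cdot\xi_{i,m}$.

Fix all the other variables and an integer $l$. Among the values of $\xi$ for which $\mathfrak d(y)\ge l$, those within $2\rho$ of their supremum have measure at most $2\rho$. We discard these exceptional configurations for all $q$ and all $l\le d+1$.

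For any remaining $\Phi$ and each $y$, there is then a map $\Phi_y=\Phi+h_yB_ye$, with $\rho^{k+4}\le h_y\le C\rho^{k+1}$, for which $\mathfrak d(y)$ is at least as large as for $\Phi$. The domain $\Phi_y(\Omega_0)$ contains $\Omega$. Take in it a space $\cW_y$ of dimension $\mathfrak d(y)$ as in (\ref{trace}), and restrict its elements to $\Omega$.

Near $\Phi(y)$, an element $w_y\in\cW_y$ is bounded in $C^{1,1/2}$ by $\lambda^C|w_y|_0$, and it vanishes on the displaced boundary. As in Hadamard's formula, its new boundary value on $\partial\Omega$ is, for $t\in I$,
\[
f_y(\Phi(y'),t)=-h_yB_y(y')\Big(e\cdot\nabla w_y(\Phi_y(y),t)+O(\lambda^C\rho^{1/2}|w_y|_0)\Big).
\]
By (\ref{trace}), the number $\alpha_y=\|\int f_y\|_{L^2(I)}$ is at least $ch_y\rho^{n-1}\Theta^{-1}|w_y|_0$. So, in the new frame and for $K_0$ large,
\[
\err(w_y)\le(\varepsilon^{1/2}+\lambda^Ch_y\rho^{n-1/2})|w_y|_0\le\lambda^C\Theta\rho^{1/2}\alpha_y .
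\]
In a sum $w=\sum_yw_y$, only $w_y$ has a source at $y$. By Lemma A,
\[
\sum_y\alpha_y\le\lambda^C(|w|_0+\err(w)).
\]
The last term is absorbed by the left side. So the sum of the $\cW_y$ is direct, and $\err(w)\le\lambda^C\Theta\rho^{1/2}|w|_0\le\varepsilon'|w|_0$. \hfill$\square$

\subsection{End of the proof}

We first assemble one step. Suppose that, with probability $p\ge e^{-(\log\lambda)^{3/2}}$, there is an $\varepsilon$-hidden space of density at least $F$, where $\lambda^{-2n}\le F\le1$. Suppose also that $D\ge C\ell\log(e/(aF))$.

The data $s,\sigma_r,m_r$ of Proposition 3.2 take at most $\lambda^{C/a}$ values. So they are deterministic on an event of probability at least $\lambda^{-C/a}p$. If $F\ge\lambda^{-c_1/2}$, we apply Proposition 3.3 to each $r$. With probability at least $1/2$, it replaces each $\sigma_r$ by at least $W/b$ frequencies, and the loss in $\sum m_r$ is negligible. If $F<\lambda^{-c_1/2}$, we keep only the $\sigma_r$.

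The function $x^{1-1/n}$ is subadditive. So the right side of (\ref{many}) is at least $D^{-C}N(aF)^{1-1/n}$, with an extra factor $W/b$ in the first case.

Choose the $y_q$ uniformly in $\Gamma_q$. Since $\sum\mathfrak d(y_q)\le\lambda^C$, this sum exceeds half of its mean with probability at least $\lambda^{-C}$. By Fubini's theorem, some deterministic choice of the $y_q$ achieves this on a fraction $\lambda^{-C}$ of our event. We apply Proposition 3.5 to that choice.

Thus, with probability at least $\lambda^{-C/a}p$, there is an $\varepsilon'$-hidden space of density at least
\begin{equation}\label{step}
F'=\begin{cases}D^{-C}\,b^{-1}(aF)^{1-1/n}&\text{if }F\ge\lambda^{-c_1/2},\\[2pt]
D^{-C}\,W^{-1}(aF)^{1-1/n}&\text{otherwise.}\end{cases}
\end{equation}
In the new frame, the sites are $\ell/\lambda$ apart and the degree is at most $Cd$. The interval $I$ has lost at most $2/b+\lambda^{-1/2}$ at each end, and $\omega'$ has been shrunk by at most $\lambda^{-1/2}$.

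\bigskip

We now choose the parameters. Let $L_0$ be a large constant and $\theta=1-1/(2n)$. Let $j_*$ be the least integer with $L_0\theta^{-j_*}\ge n\log\lambda$. Then $j_*\le C(n)\log\log\lambda$. Put
\[
F_j=\exp(-L_0\theta^{j-j_*}),\qquad\ell_j=100^{j_*-j}R,\qquad\varepsilon_j=\Theta^{-10K_0^{j_*+1-j}} .
\]
In the steps $j=0,\dots,j_*-1$, take $a=1$ and $b=D=D_j:=C\ell_j\log(e/F_j)$.

The $D_j$ are bounded by a power of $\log\lambda$ which depends only on $n$. This fixes $A_0(n)$ in (\ref{param}). Next, $\log(1/\varepsilon_0)\le(\log\lambda)^{A_1-1}$ for some $A_1(n,k)>A_0+2$. This fixes $A_1$. If $L_0$ is large, then $\sum2/D_j\le1$ and $D_j^C\le F_j^{-1/(2n)}$ for all $j$. Note that $L_0$ does not depend on $T$.

When (\ref{window}) fails, replace $e^{-i\lambda t}U$ by its Taylor polynomial of degree $d_0=\lceil100T(\log\lambda)^{3A_1}\rceil$. By Lemma A, with no sites, this wave spans an $\varepsilon_0$-hidden space. Its density is at least $\lambda^{-n}\ge F_0$. So the induction starts, with $p=\lambda^{-2}$.

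Along the induction, the degrees remain bounded by a power of $\log\lambda$, and the probabilities remain above $e^{-(\log\lambda)^{3/2}}$. In both cases of (\ref{step}) we have $F'\ge F_j^{\theta}=F_{j+1}$. We arrive at the density $F_{j_*}=e^{-L_0}$.

We make one more step, with $\ell=R$, a small constant $a$, $b=8a$ and $D=CR\log(e^{L_0+1}/a)$. By (\ref{step}), with positive probability there is a $\Theta^{-10}$-hidden space of density at least
\[
c\,e^{-L_0}\,a^{-1/n}\big(L_0+\log(1/a)\big)^{-C}.
\]
Fix $a$ so that this number exceeds $C_*$, and then take $T=100\,C_0/a^2$. For large $\lambda$ we have contradicted (\ref{upper}). This proves Proposition 3.1 and Theorem 1.1. \hfill$\square$

\section{Conclusion}

After an arbitrarily small deformation of the form (\ref{Phi}), and with probability one, the cost of observing waves in a fixed time from an illuminating set is at most quasi-polynomial in the frequency. This gives exact controllability in spaces which contain compactly supported data. Two questions are left open. We do not obtain a polynomial weight, because each of the $O(\log\log\lambda)$ steps raises the tolerance to a fixed power. We also do not treat sets $\omega$ which leave a part of the boundary in the shade, because Lemma A needs to see every source.

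\section{Appendix}

The conventions of Sections 3.1 and 3.2 remain in force, and $\ell\ge R$ is at most a power of $\log\lambda$.

\subsection{Proof of Lemma A}

Let $J=(t_0,t_0+t_1)\subset I$, where $t_1>0$ is a small constant fixed in Step 3. We omit the terms $\lambda^C\err(w)$. The symbol $o(1)$ refers to $\lambda\to\infty$.

\medskip

Step 1: interior sources.- Let $p=\Phi(y)$, $y\in\cA$. Let $\mathcal P(x,x';\mu)$ be the Poisson kernel of $\Delta+\mu$ in $\Omega\cap B(p,1/\lambda)$. It is holomorphic for $|\mu|<3\lambda^2$, so (\ref{markov}) allows us to substitute $D_t^2$ for $\mu$. Then $H_p=\int\mathcal P(x,x';D_t^2)f_y(x')dx'$ solves $\Box H_p=0$ with boundary value $f_y$.

Let $\chi_p$ be a radial cutoff, equal to $1$ on $B(p,1/(4\lambda))$ and supported in $B(p,1/(2\lambda))$. The function $u=w-\sum\chi_pH_p$ takes its values in $H^2\cap H_0^1$, and it equals $w$ on $\Omega'$.

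For $x\in\operatorname{supp}\nabla\chi_p$, the kernel $\mathcal P$ and its gradient in $x$ are of class $C^{1/2}$ in $x'$ near $p$, with norm at most $\lambda^C$. So we may replace $x'$ by $p$, at the price of $\lambda^C\err(w)$. On $J$ we then have
\[
\Box u=F=\sum_pF_p,\qquad F_p=[\Delta,\chi_p]\mathcal P(\cdot,p;D_t^2)\int f_y .
\]
Put $\alpha_p(t)=N\int f_y$. After a rotation and a dilation by $\lambda$ at $p$, the domain tends to a half-space, uniformly in $p$, and $D_t/\lambda\to1$. Hence
\begin{equation}\label{profile}
F_p=\lambda^2\alpha_p(t)\,\psi(\lambda(x-p)),
\end{equation}
with relative error $o(1)$ in $L^2(\Omega\times J)$. The fixed profile $\psi$ is supported in the unit half-ball. By Green's formula, $\int\psi V=-\partial_\nu V(0)$ whenever $(\Delta+1)V=0$ and $V$ vanishes on the flat boundary.

\medskip

Step 2: a multiplier estimate.- Let $E(t)=\|\nabla u(t)\|^2+\|\partial_tu(t)\|^2$. Replace $\delta$ by a smooth function of $\delta$ which equals $\delta$ near the boundary and is constant outside a collar. Put
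\[
\varrho=1+\lambda\delta,\qquad Y=(1-\varrho^{-1})\nabla\delta,\qquad m=\lambda\varrho^{-2}|\nabla\delta|^2=\operatorname{div}Y+O(1).
\]
We use the Morawetz-type multiplier $2Y\cdot\nabla\bar u+m\bar u$. There is no boundary term, since $Y=0$ on $\partial\Omega$. We have $\frac12\Delta m=3\lambda^3\varrho^{-4}+O(\delta^{-2})$ and $\|u/\delta\|\le C\|\nabla u\|$. This gives
\begin{multline*}
\int_J\!\int\Big(2\lambda\varrho^{-2}|\nabla\delta\cdot\nabla u|^2-3\lambda^3\varrho^{-4}|u|^2\Big)\\
\le C\sup_JE+C\int_J\!\int|F|\big(|\nabla\delta\cdot\nabla u|+\lambda|u|\big).
\end{multline*}
The weighted Hardy inequality reads
\[
\tfrac94\lambda^3\int\varrho^{-4}|u|^2\le\lambda\int\varrho^{-2}|\nabla\delta\cdot\nabla u|^2+CE .
\]
As $9/2>3$, both terms on the left of the previous estimate are controlled separately.

Moreover $F$ is supported in $\{\varrho\le2\}$. By the energy identity and (\ref{markov}),
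\[
\sup_JE\le E(t_0)+C\lambda\|F\|\,\|u\|_{L^2(\{\varrho\le2\}\times J)} .
\]
Combining these bounds with the local $H^2$ estimate at scale $1/\lambda$, we get
\begin{equation}\label{mor}
\sup_JE+\lambda^3\int_J\!\int\varrho^{-4}|u|^2+\|\partial_\nu u\|^2_{L^2(\partial\Omega\times J)}\le CE(t_0)+C\lambda^{-1}\|F\|^2_{L^2(\Omega\times J)} .
\end{equation}

\medskip

Step 3: the sources are seen from $\omega$.- We claim that
\begin{equation}\label{seen}
\lambda^{-1}\|F\|^2_{L^2(\Omega\times J)}\le CE(t_0).
\end{equation}
By illumination, $\partial\Omega$ is covered by finitely many small patches $\Gamma$ of the following kind. There is a narrow cone of directions, transversal to $\Gamma$, whose rays starting from $\Gamma$ reach $\omega_*$ inside a thin tube contained in $\Omega$. Let $\beta\ge0$ be a non-zero Gevrey function on the sphere, supported well inside this cone.

Let $g_p=\zeta\alpha_p$, where the Gevrey cutoff $\zeta$ equals $1$ on $J$ and is supported within $\lambda^{-1/4}$ of $J$. By (\ref{markov}), $\|g_p\|_{L^2(\R)}=(1+o(1))\|\alpha_p\|_{L^2(J)}$. The frequencies of $g_p$ lie within $\lambda^{1/2}$ of $\lambda$, up to a relative error $e^{-\lambda^c}$. Errors of this size can be discarded even at times in $I^+$, by the last inequality of (\ref{markov}).

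For the sites $p\in\Gamma$, define the free waves
\[
v_p(x,t)=\int_{S^{n-1}}\beta(\theta)\,g_p\big(t-\theta\cdot(x-p)\big)d\theta,\qquad v_p^*(x,t)=v_p(\mathcal R_px,t),
\]
where $\mathcal R_p$ is the reflection in the tangent plane at $p$. By non-stationary phase, $v_p$ and $\lambda^{-1}\nabla v_p$ are $O(e^{-c(\lambda|x-p|)^{1/2}}\|g_p\|)$ in $L^2_t$ outside the double cone with vertex $p$. This applies in particular along $\partial\Omega$ near $\Gamma$. We use the test function
\[
v=\chi_1\sum_{p\in\Gamma}v_p-\chi_2\sum_{p\in\Gamma}v_p^* .
\]
Here $\chi_1(x)$ is supported in the tube, extended slightly beyond $\Gamma$. It equals $1$ near $\Gamma$ and on the cones until they enter $\omega_*$, and it cuts them off inside $\omega_*$. The cutoff $\chi_2(x)$ equals $1$ near $\Gamma$ and has small support.

For $t\ge t_0$, the part of $v_p^*$ in $\Omega$ is negligible beyond distance $Ct_1$ from $p$. We fix $t_1$ so small that it does not meet $\nabla\chi_2$. Then, for $t\ge t_0$, the function $v$ has the following properties.
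\begin{itemize}
\item $\Box v$ is negligible outside $\omega_*$, and $v=0$ for $t\ge t_0+L$.
\item Within $1/\lambda$ of $\partial\Omega$, $v$ is negligible after the time $t_0+t_1+\lambda^{-1/5}$.
\item Put $\mathcal S_\Gamma^2=\lambda^{3-n}\sum_{p\in\Gamma}\|\alpha_p\|^2_{L^2(J)}$. Then $\|v\|_{L^2(\partial\Omega\times\R)}=o(\lambda^{-1})\mathcal S_\Gamma$, because $|x-\mathcal R_px|\le C|x-p|^2$ on $\partial\Omega$.
\item $\lambda\|v(t_0)\|+\|\partial_tv(t_0)\|\le C\mathcal S_\Gamma$. This follows from Plancherel's formula. Indeed, for $\sigma\simeq\lambda$, the Gram matrix of the functions $\beta(\theta)e^{i\sigma\theta\cdot p}$ decays rapidly in $\lambda|p-p'|$, by transversality. The same holds for the reflected functions.
\end{itemize}
Let $\mathcal S$ be the analogue of $\mathcal S_\Gamma$ for all the sites, so that $\mathcal S^2\simeq\lambda^{-1}\|F\|^2$.

We evaluate $\iint F\bar v$ with (\ref{profile}). The pairing of $F_p$ with $v_p-v_p^*$ equals $\lambda^{2-n}\|\alpha_p\|^2$ times $\pm2i\int\beta(\theta)\,\theta\cdot\nu(p)\,d\theta+o(1)$. This factor is bounded away from zero, and its sign is the same for all $p\in\Gamma$. The pairings of distinct sites add up to at most $Ce^{-c\sqrt R}\lambda^{-1}\mathcal S\mathcal S_\Gamma$.

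By (\ref{markov}), $\lambda\|u(t_0)\|\le E(t_0)^{1/2}+o(1)\sup_JE^{1/2}$. Green's formula for $u$ and $v$ on $\Omega\times(t_0,t_0+L)$, together with (\ref{mor}), now gives
\[
\mathcal S_\Gamma\le CE(t_0)^{1/2}+\big(Ce^{-c\sqrt R}+o(1)\big)\mathcal S .
\]
We sum over the patches and fix $R$ large. This proves (\ref{seen}).

\medskip

Step 4.- By (\ref{mor}), (\ref{seen}) and the symmetry $w\mapsto\bar w(\cdot,-t)$, we have $E(t')\le Ce^{C|t-t'|}E(t)$ on $I$. Multiplying the equation by $\bar u$ and using (\ref{markov}) and (\ref{mor}), we find $E(t)\simeq\lambda^2\|u(t)\|^2$. The same two estimates show that the layer $\{\delta\le1/\lambda\}$ carries only a fraction $o(1)$ of $\|u(t)\|^2$. So $E(t)\simeq\lambda^2|w|_t^2$, and (\ref{A1}) and (\ref{A2}) follow. \hfill$\square$

\subsection{Propagation of smallness from the boundary}

We use a theorem of Logunov and Malinnikova \cite[Theorem 5.1]{LM}. Let $\operatorname{div}(\mathsf A\nabla V)=0$ in a bounded domain, with $\mathsf A$ symmetric, uniformly elliptic and Lipschitz. Let $E$ and $E'$ be subsets which stay away from the boundary, and suppose that the Hausdorff content of codimension one of $E$ is bounded below. Then
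\[
\sup_{E'}|\nabla V|\le C\big(\sup_E|\nabla V|\big)^\gamma\big(\sup|\nabla V|\big)^{1-\gamma},
\]
where $C$ and $\gamma>0$ depend only on the domain and on the stated bounds.

For $x_0\in\partial\Omega$ and $r_0=\ell/\lambda$, put
\[
O=\Omega\cap\Big(B(x_0,3r_0)\cup\big(B(x_0,60r_0)\cap\{\delta>r_0/4\}\big)\Big),
\]
and $O'=\Omega\cap B(x_0,30r_0)\cap\{\delta\ge r_0\}$.

\begin{res}{Lemma B}
Let $w$ take its values in a finite-dimensional Hilbert space. Suppose that $\Delta w+M^2w=g$ in $O$, where $M$ is a constant matrix with $\|M\|\le2\lambda$, and that $w=0$ on $\partial\Omega\cap B(x_0,3r_0)$. Let $E\subset\partial\Omega\cap B(x_0,2r_0)$ have measure at least $cr_0^{n-1}$. Then, with $C$ and $\gamma\in(0,1)$ independent of the Hilbert space,
\[
\sup_{O'}(|w|+r_0|\nabla w|)\le e^{C\ell}\Big(r_0\sup_E|\partial_\nu w|+\|g\|_\infty\Big)^\gamma\Big(r_0^{-n/2}\|w\|_{L^2(O)}+\|g\|_\infty\Big)^{1-\gamma}.
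\]
\end{res}

\pf For $|x_{n+1}|<2r_0$, put $V=\cosh(x_{n+1}M)w(x)$. The matrix factor has norm at most $e^{4\ell}$. After subtracting a Dirichlet solution whose $C^1$ norm is at most $e^{C\ell}\|g\|_\infty$, the function $V$ is harmonic in $n+1$ variables. We take its scalar product with a unit vector, separate real and imaginary parts, and rescale by $r_0$.

Near $x_0$ we flatten the boundary with the $W^{2,\infty}$ coordinates of Burq and Moyano \cite[Section 3]{BM}. In these coordinates, the odd extension of $V$ solves a divergence form equation with uniformly Lipschitz coefficients. On $E\times(-r_0,r_0)$ the gradient reduces to the normal derivative. We apply the theorem above in a slightly smaller domain, where the gradient is bounded by the $L^2$ norm. Finally we integrate the gradient from the boundary. \hfill$\square$

\subsection{Local solutions have few degrees of freedom}

The following iteration of Caccioppoli's inequality is known from numerical analysis (see \cite{BH}).

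\begin{res}{Lemma C}
Let $B$ be a ball of radius $1/\lambda$. There are at most $d^C$ linear forms with the following property. If they vanish on a wave $w$ which is zero on $\partial\Omega\cap2B$, then
\[
\sup_{(\Omega\cap B)\times I^+}(|w|+|\nabla w|)\le\lambda^C\Big(e^{-d^2}\|w\|_{L^2((\Omega\cap2B)\times I^+)}+\err(w)\Big).
\]
\end{res}

\pf Extend $w$ by zero. Take $d^2+1$ equally spaced concentric balls $B_i$ between $\frac32B$ and $2B$. With norms in $L^2$ over $t\in I^+$, Caccioppoli's inequality bounds $\nabla w$ on the ball halfway between $B_i$ and $B_{i+1}$ by $Cd^2\lambda\|w\|_{B_{i+1}}+\lambda^C\err(w)$.

Require that each coefficient $w_l$ have mean zero on the cubes of a grid of side $c/(d^2\lambda)$ which lie in $2B$. Poincar\'e's inequality gives $\|w\|_{B_i}\le e^{-1}\|w\|_{B_{i+1}}+\lambda^C\err(w)$. We iterate, and conclude by elliptic regularity and (\ref{markov}). \hfill$\square$

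\subsection{The energy in terms of a boundary layer}

Let $\zeta=\zeta_0(\lambda\delta/\ell)$, where $\zeta_0$ is smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\cC w=\lambda^{-3/2}[\Delta,\zeta]w$.

\begin{res}{Lemma D}
There is a kernel $K$ with
\[
|K(x,t)|\le C\lambda^{n+1}(1+\lambda|x|)^{-(n-1)/2}\big(1+\lambda\big||t|-|x|\big|\big)^{-3}
\]
such that, for every wave and whenever $[t_0-L,t_0+L]\subset I$,
\begin{multline*}
|w|_{t_0}^2\le\lambda^C\err(w)^2\\
+C\operatorname{Re}\int_{t_0-L}^{t_0}\int_{t_0}^{t_0+L}\!\!\iint K(x-x',t'-t)\,\cC w(x,t)\,\overline{\cC w(x',t')}\,dx\,dx'\,dt'\,dt .
\end{multline*}
\end{res}

\pf We omit the terms $\lambda^C\err(w)$. Extend $U=\zeta w$ by zero to $\R^n$, so that $\Box U=-\lambda^{3/2}\cC w$. Let $\chi\in C_c^\infty(1/4,4)$ be real and equal to $1$ on $[1/2,2]$. Put
\[
Y(t)=e^{-it|D_x|}\chi(|D_x|/\lambda)(\partial_t+i|D_x|)U(t).
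\]
Then $Y'(t)=e^{-it|D_x|}\chi(|D_x|/\lambda)\Box U$.

By Lemma A and (\ref{markov}), $\|(\Delta+\lambda^2)U(t_0)\|=o(\lambda^2)|w|_{t_0}$ and $\|(D_t-\lambda)U(t_0)\|=o(\lambda)|w|_{t_0}$. Also $\|U(t_0)\|=(1+o(1))|w|_{t_0}$. Hence $\|Y(t_0)\|\ge\lambda|w|_{t_0}$.

The function $U(t)$ is supported in $\Omega$ at all times, and $L>\operatorname{diam}\Omega+1$. By non-stationary phase, $\langle Y(t),Y(t')\rangle=O(\lambda^{-\infty})|w|_{t_0}^2$ when $t,t'\in[t_0-L,t_0+L]$ and $|t-t'|\ge L$. Up to such an error,
\begin{align*}
\|Y(t_0)\|^2&=-\big\langle Y(t_0)-Y(t_0-L),\,Y(t_0+L)-Y(t_0)\big\rangle\\
&=-\int_{t_0-L}^{t_0}\int_{t_0}^{t_0+L}\langle Y'(t),Y'(t')\rangle\,dt'dt .
\end{align*}
This is the stated formula, where $K(\cdot,t)$ is the convolution kernel of $-\lambda e^{it|D_x|}\chi^2(|D_x|/\lambda)$. Its bound is the standard stationary phase estimate. \hfill$\square$

\end{document}
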